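\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\clip}{\mathrm{clip}}

\title{The Exact Cost of Debiasing Federated Learning\\ with Unknown and Correlated Client Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cross-device federated learning (FL), clients participate with unknown and unequal probabilities, and they must rest for $R$ rounds between participations. Existing debiasing methods need to see a typical client at least once, but in a large population most clients are never seen. This paper determines the smallest bias that any algorithm can reach in that regime. Consider smooth nonconvex objectives with gradient heterogeneity $G$, and $N$ clients whose availabilities lie within a factor $\kappa$ of each other. Away from the transition points, the minimax gradient norm after $N^{1-1/\mu}$ participations converges to exactly
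\[
\frac{G}{\sinh(k\theta)},\qquad \theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad k=\Big\lfloor\min\Big\{\mu,\frac{\mu+m}{2}\Big\}\Big\rfloor,
\]
where $m$ is the number of participations per client that the minimum separation permits. In particular, the bias can be removed within a vanishing fraction of one epoch, even if no client returns. We also show that the costs of optimizing and of debiasing add. For a large enough cohort size $B$ and moderate $R$, an accuracy $\epsilon$ on the $k$-th level takes $\Theta(L\Delta/\epsilon^2+kN^{1-1/k}/B)$ rounds. The main tool is a reduction from nonconvex optimization with a biased sampler to mean estimation. It loses no constant factor in accuracy, and the number of estimates it uses does not depend on the length of training.
\end{abstract}

\section{Introduction}

Federated learning (FL) trains a shared model on data that stay on users' devices \cite{mcmahan,kairouz}. A cross-device system has millions of clients, and each round reaches only those that happen to be charging, idle and connected. Some devices meet these conditions much more often than others. Averaging the updates that arrive therefore optimizes a reweighted objective that favors the most available users.

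The standard remedy is to divide each update by the participation probability of its sender. These probabilities are unknown, so they are estimated from each client's history \cite{ribero,wangji24}. Deployed systems also impose a minimum separation of $R$ rounds between two participations of a client, for reasons of privacy \cite{xu}. This correlates participation across rounds. Sun et al.\ \cite{sun} modeled the resulting process as a Markov chain, bounded the bias of Federated Averaging (FedAvg), and showed that weights based on participation counts remove the bias as the number of rounds grows.

A count says little until the client has been seen several times. With $N$ clients and about $B$ of them per round, this takes $T\gg N/B$ rounds, that is, several epochs. Cross-device training often ends much earlier, and a typical client participates once or never \cite{kairouz}. The basic question has thus remained open: \emph{how much of the participation bias can any algorithm remove in $T$ rounds, and how does the answer depend on the population size and the minimum separation?}

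The closest result comes from sublinear algorithms. Eden et al.\ \cite{eden} showed that $k$-fold collisions among $N^{1-1/k}$ independent samples reduce the bias of a scalar sum estimate exponentially in $k$. Their upper and lower accuracy thresholds differ by a factor that depends on $k$. Two further obstacles arise in FL. The minimum separation suppresses collisions and may forbid them altogether. Also, training needs a long adaptive sequence of gradients, so paying for a debiased estimate at every step makes the cost of debiasing grow with the length of training. Appendix~\ref{app:related} discusses the literature further.

This paper answers the question with matching upper and lower bounds. Its contributions are as follows.
\begin{enumerate}
\item We determine the limiting minimax error within the first epoch, including its constant (Theorem~\ref{thm:stair}). It is a staircase with levels $G/\sinh(k\theta)$. If clients can participate $m\le k$ times, level $k$ is reached at $N^{1-1/(2k-m)}$ participations. The same levels are optimal for the Markov chain of \cite{sun} with one client per round and $R=o(T)$ (Theorem~\ref{thm:chain}).
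\item We reduce nonconvex optimization with a biased sampler to mean estimation (Theorem~\ref{thm:reduction}). Any estimator of $\nabla F$ with error at most $\epsilon$ yields a point with expected gradient norm at most $(1+\eta)\epsilon$, for any fixed $\eta>0$. It is called only $\mathcal O(G^2/\epsilon^2)$ times, however long training is.
\item We determine the round complexity up to constant factors (Theorem~\ref{thm:rounds}). It is an optimization term that does not involve $N$ plus a debiasing term that does not involve $L\Delta$. For moderate $R$, the constants are uniform down to accuracies that are polynomially small in $N$.
\end{enumerate}

\textbf{Notations:} We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\bar v=\frac1N\sum_i v_i$. The map $\clip_\epsilon$ is the projection onto the ball of radius $\epsilon$ around the origin. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and, where it appears, on a tolerance $\eta$. The relation $\asymp$ means equality up to such constants.

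\section{Problem formulation}\label{sec:problem}

The clients seek an approximate stationary point of
\begin{equation}
F(x)=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
starting from the origin. We make two standard assumptions. The first is weaker than the uniform heterogeneity bound used in \cite{wangji24,sun}.

\begin{assumption}\label{as:het}
For all $x$, $\frac1N\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2\le G^2$.
\end{assumption}

\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.
\end{assumption}

\paragraph{Non-uniform and correlated client participation.}
Client $i$ has an unknown availability $p_i\in[b/\kappa,b]$, where $\kappa>1$ and $1/N\le b\le1/2$. It is \emph{available} in round $t$ if it did not participate in rounds $t-R,\dots,t-1$. All clients are available in round $1$. An available client participates with probability $p_i$, independently of everything else. This is the model of \cite{wangji24} with the minimum separation of \cite{sun} added. We put
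\[
q_i=p_i/b\in[1/\kappa,1],\qquad B=bN,\qquad \lambda=bT=BT/N .
\]
Thus $B$ is the nominal cohort size and $\lambda$ is the nominal number of epochs. In $T$ rounds a client participates at most $\lceil T/(R+1)\rceil$ times.

\paragraph{Algorithms and minimax error.}
The server knows $N,T,R,b,\kappa,G,L,\Delta$ and sees the identities of the participants. At the start of a round it chooses up to $N$ points, and each participant returns its values and gradients there. After $T$ rounds it outputs $\hat x$. Define
\[
\Err(T)=\inf_{\text{algorithms}}\ \sup_{(f_i),(p_i)}\E\|\nabla F(\hat x)\|,\qquad T^*(\epsilon)=\min\{T\ge1:\Err(T)\le\epsilon\}.
\]
Algorithms may be randomized, and the supremum includes all dimensions. We assume throughout that
\begin{equation}\label{eq:range}
\kappa G^2\le L\Delta\le e^{\sqrt N}G^2 .
\end{equation}
The left inequality prevents the starting point from being a trivial solution. The right one is used only in a union bound.

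\section{Chebyshev weights and their properties}\label{sec:cheb}

Suppose that $\lambda$ is small and that client $i$ holds a vector $v_i$. The chance that it participates $r$ times is roughly proportional to $q_i^r$. Clients seen $r$ times therefore reveal $\frac1N\sum_iq_i^rv_i$. We want the case $r=0$, which is not observed directly. The natural substitute is a polynomial in $q$ that has no constant term and is close to $1$ on $[1/\kappa,1]$, as in support size estimation \cite{wuyang}. Let
\begin{equation}
\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \delta_k=\frac1{\cosh(k\theta)},\qquad \varphi_k=\frac{\delta_k}{\sqrt{1-\delta_k^2}}=\frac1{\sinh(k\theta)} .
\end{equation}
With $\mathsf T_k$ the Chebyshev polynomial of degree $k\ge1$, define
\begin{equation}\label{eq:omega}
\omega_k(q)=1-\delta_k\,\mathsf T_k\Big(\frac{\kappa+1-2\kappa q}{\kappa-1}\Big)=\sum_{r=1}^kc_rq^r .
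\end{equation}
The constant term vanishes because $\cosh\theta=(\kappa+1)/(\kappa-1)$. The following facts are classical in nature (see Appendix~\ref{app:cheb} for the proof).

\begin{proposition}\label{prop:cheb}
For every $k\ge1$ the following hold.
\begin{enumerate}
\item[(1)] On $[1/\kappa,1]$ we have $1/\kappa\le1-\delta_k\le\omega_k\le1+\delta_k$. Also $\sum_r|c_r|\le(1+\kappa)^k$.
\item[(2)] For all $q_i\in[1/\kappa,1]$ and all vectors $v_i$,
\[
\Big\|\frac{\sum_i\omega_k(q_i)v_i}{\sum_i\omega_k(q_i)}-\bar v\Big\|\le\varphi_k\Big(\frac1N\sum_i\|v_i-\bar v\|^2\Big)^{1/2}.
\]
\item[(3)] There is a signed measure $\nu$ on $k+1$ points of $[1/\kappa,1]$ such that $|\nu|$ is a probability measure and $\int P\,d\nu=\delta_kP(0)$ for every polynomial $P$ of degree at most $k$.
\end{enumerate}
\end{proposition}

As an example, take $\kappa=4$. The polynomial $\omega_1$ is linear, so $k=1$ is plain averaging of the participants, with bias at most $3G/4$. For $k=2$ we get $\omega_2(q)=(160q-128q^2)/41$. Returning clients now enter with a negative coefficient, and the bias is at most $9G/40$. Property (3) is dual to property (2), and the next section uses it to show that these numbers cannot be improved.

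\section{Unavoidable bias under non-uniform correlated participation}\label{sec:lower}

The following lower bound applies to every algorithm (see Appendix~\ref{app:lower} for the proof).

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $m=\lceil T/(R+1)\rceil$ and
\begin{equation}\label{eq:H}
H_k=2e^{2\lambda}\sum_{j=1}^{\min\{m,k+1\}}\frac{\kappa^j\,\lambda^{2k+2-j}}{j!\,((k+1-j)!)^2}.
\end{equation}
For every $\delta\in(0,\delta_k)$,
\[
\Err(T)\ge\frac{G\delta}{\sqrt{1-\delta^2}}\Big(1-\sqrt{NH_k}-\frac{2}{N(\delta_k-\delta)^2}\Big).
\]
The bound holds for one-dimensional quadratics, even if every participant reveals its whole function.
\end{theorem}

For fixed $k$ and small $\lambda$, the quantity $H_k$ has order $\lambda^{2(k+1)-\min\{m,k+1\}}$. As long as it is $o(1/N)$, the error is at least $(1-o(1))G\varphi_k$. Local updates, memory and variance reduction cannot help, since the bound already gives the server the functions of all clients it meets.

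The exponent stays finite when $m\le k$. A participation pattern with $j$ visits and $a$ idle available rounds has probability $p^j(1-p)^a$, and the second factor contains the higher powers of $p$. In words, highly available clients arrive slightly earlier. The next section shows that this weak signal can be fully exploited.

\section{Debiasing by audits and its convergence}\label{sec:upper}

A debiased gradient is expensive, while a gradient from whichever client arrives is cheap. We first show how to train almost entirely with the cheap kind. This step does not depend on the participation model.

\begin{definition}\label{def:oracles}
Fix an unknown distribution $\pi$ on $[N]$ with $1/\kappa\le N\pi_i\le\kappa$. A \emph{$\xi$-draw} gives access to a client whose conditional law $\pi'$ given the past satisfies $\pi'\le2\pi$ and $\sum_i(\pi_i'-\pi_i)^2/\pi_i\le\xi$. An \emph{$\mathcal E$-audit} at a point $z$ returns $\hat g$ with $\E[\|\hat g-\nabla F(z)\|^2\mid\text{past}]\le\mathcal E^2$. The past may be any filtration to which the algorithm is adapted.
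\end{definition}

\begin{algorithm}[tb]
\caption{Audited federated SGD}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\epsilon>0$ and integers $M,K,n$. Set $\alpha=1/(3\kappa L)$, $\gamma=1/(\epsilon G\sqrt M)$, $y_1=0$, $w^1_i=1$.
\FOR{$s=1,\dots,M$}
\STATE Set $x_1=y_s$.
\FOR{$t=1,\dots,K$}
\STATE Draw $n$ pairs $(i,j)$ of clients. Let $g_t$ be the average of $\nabla f_j(x_t)+w^s_i\big(\nabla f_i(x_t)-\nabla f_j(x_t)\big)$.
\STATE Set $x_{t+1}=x_t-\alpha\,\clip_\epsilon(g_t)$.
\ENDFOR
\STATE Set $y_{s+1}=x_{K+1}$, and choose $z_s$ uniformly from $x_1,\dots,x_K$.
\STATE Audit at $z_s$ to obtain $\hat g_s$, and set $u_s=\clip_\epsilon(\hat g_s)$.
\STATE Define $\ell^s_i=\dfrac{f_i(y_s)-f_i(y_{s+1})}{\alpha K}-\langle\nabla f_i(z_s),u_s\rangle$. Draw one client $j_s$ and record $\ell^s_{j_s}$.
\STATE Define $w_i^{s+1}$ as the projection of $w_i^s-\gamma(\ell^s_i-\ell^s_{j_s})$ onto $[0,\kappa]$.
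\ENDFOR
\STATE \textbf{Output:} $\hat x$ chosen uniformly from $z_1,\dots,z_M$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, the weight of a client depends on its \emph{data} and not on its history. The vector $w^s$ is never stored. When client $i$ is drawn, $w_i^s$ is computed by replaying Lines 10 and 11 at the saved points, which takes at most $2M$ extra queries. A client that appears for the first time thus already has a useful weight. The second term of $\ell_i^s$ moves the weights so that the training gradient agrees with the audit. The first term ensures that progress made under earlier weights is not lost when the weights change. The guarantee is as follows (see Appendix~\ref{app:reduction} for the proof).

\begin{theorem}\label{thm:reduction}
Suppose Assumptions~\ref{as:het} and~\ref{as:smooth} hold. With $\xi$-draws, $\xi\le1$, and $\mathcal E$-audits, Algorithm~\ref{alg:main} satisfies
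\begin{equation}\label{eq:reduction}
2\epsilon\,\E\|\nabla F(\hat x)\|\le\epsilon^2+\mathcal E^2+\frac{6\kappa L\Delta}{KM}+CG^2\Big(\frac1n+\xi\Big)+C\epsilon G\Big(\frac1{\sqrt M}+\sqrt\xi\Big).
\end{equation}
\end{theorem}

If $\mathcal E\le(1-\eta)\epsilon$ and $\xi\le c\epsilon^2/G^2$, then $M=n=\lceil CG^2/\epsilon^2\rceil$ and $K=\lceil L\Delta/G^2\rceil$ give $\E\|\nabla F(\hat x)\|\le\epsilon$. The number of audits is independent of $L\Delta$ and of the dimension. The number of draws is $\mathcal O(L\Delta G^2/\epsilon^4)$, as for SGD with known availabilities. No bound on the gradients is needed.

It remains to implement draws and audits in the model of Section~\ref{sec:problem}. Fix integers $1\le m\le k$ and $h_0,h\ge1$.

\paragraph{Warm-up.} The run begins with $m-1$ listening windows of $h_0$ rounds, each followed by a gap of $R$ rounds. Let $n_{i,l}$ count the participations of client $i$ in window $l$. Put $Y_{i,0}=1$ and $Y_{i,j}=\prod_{l\le j}n_{i,l}/(bh_0)$. One warm-up serves all audits.

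\paragraph{Draws.} The participants of each round are listed in uniformly random order. A \emph{request} asks for the $2n$ draws of Line 5 or for a single draw. It starts in a new round and takes consecutive entries of these lists. Entries left over in its last round are ignored.

\paragraph{Audits.} An audit at $z$ first requests one draw $j$. It then observes a window of $k-m+1$ blocks of $h$ rounds, numbered from $0$. Call a client \emph{fresh} if it did not participate in the last gap of the warm-up, in an earlier audit window, or in the $R$ rounds before this window. If a fresh client first participates in block $l$ of the window, put $Z_{i,d}=(-1)^l\binom dl(bh)^{-d-1}$ for $0\le d\le k-m$. For all other clients put $Z_{i,d}=0$. With the coefficients in \eqref{eq:omega}, let
\begin{equation}\label{eq:W}
W_i=\sum_{r=1}^mc_rY_{i,r-1}Z_{i,0}+\sum_{r=m+1}^kc_rY_{i,m-1}Z_{i,r-m}.
\end{equation}
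The audit returns
\begin{equation}\label{eq:audit}
\hat g=\nabla f_j(z)+\frac{\frac1N\sum_iW_i\big(\nabla f_i(z)-\nabla f_j(z)\big)}{\max\{\frac1N\sum_iW_i,\,1/\kappa\}} .
\end{equation}
The first sum in \eqref{eq:W} obtains the powers $q_i,\dots,q_i^m$ from repeated participation. The second obtains the remaining powers from finite differences of the arrival time. The next lemma quantifies this. The past it conditions on contains the warm-up counts only of clients that appeared in earlier audit windows (see Appendix~\ref{app:upper} for the details and the proof).

\begin{lemma}\label{lem:weights}
Suppose that $bh_0\le1$, $b(R+h)\le\beta\le1/2$, and all but at most $\beta N$ clients are fresh. Put $I=N(bh_0)^{m-1}(bh)^{2(k-m)+1}$. Conditionally on the past at the start of the window, all vectors $v_i$ determined by that past satisfy
\begin{equation}\label{eq:zeta}
\E\Big\|\frac1N\sum_i\big(W_i-\omega_k(q_i)\big)v_i\Big\|^2\le\frac\zeta N\sum_i\|v_i\|^2
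\end{equation}
with $\zeta=C^k(\beta+1/I)$.
\end{lemma}

Combining this with Theorem~\ref{thm:reduction} gives the following convergence result (see Appendix~\ref{app:upper} for the proof).

\begin{theorem}\label{thm:upper}
For every $\kappa>1$ and $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $1\le m\le k$ and $\epsilon=(1+\eta)G\varphi_k$. Suppose that the integers $h_0,h\ge1$ satisfy
\begin{equation}\label{eq:conditions}
bh_0\le1,\qquad b(R+h)\le e^{-Ck},\qquad N(bh_0)^{m-1}(bh)^{2(k-m)+1}\ge e^{Ck}.
\end{equation}
Then $\Err(T)\le\epsilon$ whenever
\begin{equation}\label{eq:T}
T\ge(m-1)(h_0+R)+C\frac{G^2}{\epsilon^2}(k-m+1)h+C\frac{L\Delta}{\epsilon^2}\Big(1+\frac{G^2}{B\epsilon^2}\Big).
\end{equation}
\end{theorem}

The proof applies without change if each client has its own unknown separation $R_i\le R$.

\section{Minimax bias and round complexity}\label{sec:main}

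Theorems~\ref{thm:lower} and~\ref{thm:upper} match. Our first main result gives the limiting error exactly (see Appendix~\ref{app:main} for the proofs of the next two theorems).

\begin{theorem}\label{thm:stair}
Fix $\kappa>1$, and let $N\to\infty$ with $BT=o(N)$ and $L\Delta=o(G^2T)$.
\begin{enumerate}
\item[(1)] Suppose that $BT=N^{1-1/\mu+o(1)}$ for a non-integer $\mu>1$, and that $T/(R+1)\to\rho\in[0,\infty]$, where $\rho$ is not a positive integer. Put $m=\max\{1,\lceil\rho\rceil\}$, which may be infinite. Then
\[
\frac{\Err(T)}{G}\longrightarrow\frac1{\sinh(k\theta)},\qquad k=\Big\lfloor\min\Big\{\mu,\frac{\mu+m}2\Big\}\Big\rfloor .
\]
\item[(2)] For any sequence of separations $R$, we have $\Err(T)/G\to0$ if and only if $BT=N^{1-o(1)}$.
\end{enumerate}
\end{theorem}

Three consequences are worth noting. First, with polynomially fewer than $\sqrt N$ participations, no algorithm improves on the bias bound of plain averaging. Second, the bias can be removed entirely while the fraction of clients ever seen tends to zero, even when $R\ge T$ and no client returns. Third, a larger separation can only raise the optimal bias in this regime. This complements \cite{sun}, where a separation comparable to one epoch lowers the long-run bias of FedAvg.

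Our second main result is non-asymptotic.

\begin{theorem}\label{thm:rounds}
Let $\eta\in(0,1)$, $k\ge2$ and $(1+\eta)G\varphi_k\le\epsilon\le(1-\eta)G\varphi_{k-1}$. Suppose that $(R+1)B/N\le e^{-Ck}$ for a sufficiently large constant $C$.
\begin{enumerate}
\item[(1)] If $B\ge G^2/\epsilon^2$ and $R\le N^{1-1/k}/B$, then, with constants that depend only on $\kappa$ and $\eta$,
\[
T^*(\epsilon)\asymp\frac{L\Delta}{\epsilon^2}+\frac{kN^{1-1/k}}{B}.
\]
\item[(2)] If all constants, including $C$, may also depend on $k$, then with no further condition on $B$ or $R$,
\[
T^*(\epsilon)\asymp\frac{L\Delta}{\epsilon^2}+\min\Big\{R+\frac{N^{1-1/k}}B,\ \frac{N^{1-1/(2k-1)}}B\Big\}.
\]
\end{enumerate}
\end{theorem}

The hypothesis on $(R+1)B/N$ says that a small fraction of the population is active or resting at any time. Since $k=\theta^{-1}\log(G/\epsilon)+\mathcal O(1)$, it asks this fraction to be polynomially small in $\epsilon/G$.

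Finally we consider the Markov chain of \cite{sun} with one client per round. In each round a client is selected with probability proportional to $\pi_i$ among those not selected in the previous $R$ rounds. The server is told a number $b$ with $b/\kappa\le\pi_i\le b$ for all $i$. Let $\Err_1(T)$ be the minimax error in this model, with the supremum also taken over $b$ (see Appendix~\ref{app:chain} for the proof of the next theorem).

\begin{theorem}\label{thm:chain}
Fix $\kappa>1$ and a non-integer $\mu>1$. If $N\to\infty$, $T=N^{1-1/\mu+o(1)}$, $R=o(T)$ and $L\Delta=o(G^2T)$, then $\Err_1(T)/G\to1/\sinh(\lfloor\mu\rfloor\theta)$.
\end{theorem}

This includes $R=0$, where the chain mixes in one step. The hard instances also satisfy the uniform heterogeneity assumption of \cite{sun}, with constant $2\sqrt\kappa G$. Hence a rate of the form $\tilde{\mathcal O}(\tau_{mix}/\sqrt T)$, such as \cite[Theorem 3]{sun}, must hide a dependence on $N$, whatever the algorithm.

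\section{Numerical illustration}

Table~\ref{tab:stairs} evaluates Theorem~\ref{thm:stair} for $\kappa=4$. Each level divides the bias by about three. Forbidding repeated participation delays the levels but excludes none of them. The entries are values of the asymptotic formula and are not simulation results.

\begin{table}[h]
\centering
\begin{tabular}{c|c|ccc}
level $k$ & limiting error$/G$ & $m=\infty$ & $m=2$ & $m=1$\\\hline
$1$ & $3/4=0.750$ & -- & -- & --\\
$2$ & $9/40=0.225$ & $N^{1/2}$ & $N^{1/2}$ & $N^{2/3}$\\
$3$ & $27/364\approx0.074$ & $N^{2/3}$ & $N^{3/4}$ & $N^{4/5}$\\
$4$ & $81/3280\approx0.025$ & $N^{3/4}$ & $N^{5/6}$ & $N^{6/7}$
\end{tabular}
\caption{The number of participations at which each level becomes attainable, when a client can participate at most $m$ times ($\kappa=4$). Level $1$ needs no debiasing.}\label{tab:stairs}
\end{table}

\section{Conclusion}

We determined the smallest participation bias that is attainable within one epoch of FL, and the number of rounds needed to reach it. The answer is a staircase with explicit levels. The minimum separation shifts its steps, and the cost of descending it adds to the cost of optimization.

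The results have limits. They assume availabilities that are constant in time and lie in a known interval. The constants in the round bounds are not optimized, and participants evaluate their functions at $\mathcal O(G^2/\epsilon^2)$ saved points. We make no claim about differential privacy. The behavior at the transition points, the regime $RB\asymp N$, and the fixed-cohort chain with $R$ of order $T$ or larger are not settled here.

\appendix

\section{Related work}\label{app:related}

\paragraph{Non-uniform and correlated client participation.}
General, cyclic and periodic participation are analyzed in \cite{wangji22,cho,crawshaw}. Unknown availabilities are handled either by estimating them client by client \cite{ribero,wangji24,sun} or by remembering the latest contribution of every client \cite{gu,ying,you}. Variance reduction along a Markov chain is of the second kind, and its rates involve hitting or cover times \cite{even,zhu}. These methods become effective once typical clients have been visited. For example, the weight error bound of \cite{wangji24} is of order $K\log T/T+\frac1N\sum_i(1-p_i)^{2K}$ for a cutoff $K$, and it is small only if $bT\gg1$. Yang et al.\ \cite{yang} show that a bias of order $G$ is unavoidable under worst-case participation, and \cite{wangji24} cites this as an obstacle when each client participates only once. Theorem~\ref{thm:stair} shows that the obstacle disappears for random participation with bounded spread.

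\paragraph{Estimating the unseen.}
The use of collisions, polynomial approximation and moment matching comes from support size estimation \cite{rask,valiant,wuyang}. In particular, Chebyshev polynomials and their dual measures were used there by Wu and Yang \cite{wuyang}. Eden et al.\ \cite{eden} estimate a scalar sum from independent samples whose probabilities are within a factor $1\pm\gamma$ of uniform. They obtain bias of order $\gamma^k$ from $\mathcal O(N^{1-1/k})$ samples, and they show that bias $c_k\gamma^k$ needs $\Omega(N^{1-1/(k+1)})$ samples for some $c_k<1$. The existence of a staircase with exponents $1-1/k$ for independent sampling is therefore their discovery. The exact levels, the uniformity in $k$, the exponents under minimum separation and the optimization results are, to our knowledge, new. Inferring a population from the decline of first arrivals is the idea of the removal method in ecology \cite{zippin}.

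\paragraph{Learning the weights.}
Correcting a weighting only where an audit finds a discrepancy is familiar from private multiplicative weights \cite{hardt} and multicalibration \cite{hebert}. The latter has been related to propensity scoring in \cite{kim}. Online updates of client weights also appear in agnostic FL \cite{mohri}, for a different objective. Our regret bound is that of online gradient descent \cite{zinkevich}. The new ingredient in Theorem~\ref{thm:reduction} is the loss in Line 10, which ties the regret to nonconvex descent without restarts and without a loss in the constant.

\section{Proof of Proposition~\ref{prop:cheb}}\label{app:cheb}

Let $Q=1-\omega_k$. The argument of $\mathsf T_k$ in \eqref{eq:omega} maps $[1/\kappa,1]$ onto $[-1,1]$, so $|Q|\le\delta_k$ there. Also $1-\delta_k\ge1-\delta_1=2/(\kappa+1)\ge1/\kappa$. All $k$ roots $t_1,\dots,t_k$ of $Q$ lie in $[1/\kappa,1]$ and $Q(0)=1$. Hence $Q(q)=\prod_l(1-q/t_l)$ and $\sum_r|c_r|\le(1+\kappa)^k$. This proves (1).

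For (2), let $\bar\omega$ and $V$ be the mean and variance of the numbers $\omega_k(q_i)$. By Cauchy--Schwarz, the left side of (2) is at most $\sqrt V/\bar\omega$ times $(\frac1N\sum_i\|v_i-\bar v\|^2)^{1/2}$. By (1), $V\le\delta_k^2-(1-\bar\omega)^2$. The claim follows from the identity
\[
\varphi_k^2\bar\omega^2-\delta_k^2+(1-\bar\omega)^2=\frac{(\bar\omega-1+\delta_k^2)^2}{1-\delta_k^2}\ge0 .
\]

For (3), let $e_0<\dots<e_k$ be the points of $[1/\kappa,1]$ with $Q(e_j)=(-1)^j\delta_k$. Lagrange interpolation gives $P(0)=\sum_jA_jP(e_j)$ for $\deg P\le k$, where $A_j=\prod_{l\ne j}e_l/(e_l-e_j)$ has sign $(-1)^j$. Taking $P=Q$ gives $\delta_k\sum_j|A_j|=1$. Let $\nu$ have mass $\delta_kA_j$ at $e_j$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The instances.}
Draw $q_1,\dots,q_N$ independently from $|\nu|$ and set $p_i=bq_i$. Let $a_i\in\{\pm1\}$ be the sign of $\nu$ at $q_i$, so that $\E a_i=\int d\nu=\delta_k$. Draw an independent uniform sign $\sigma$. With $g=G/\sqrt{1-\delta^2}$, put
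\[
f_i(x)=\tfrac L2x^2-\sigma ga_ix,\qquad\text{so that}\qquad F'(x)=Lx-\sigma g\bar a .
\]
Let $\mathcal A=\{\bar a\ge\delta\}$. Chebyshev's inequality gives $\Prob(\mathcal A^c)\le1/(N(\delta_k-\delta)^2)$. On $\mathcal A$ the gradients have variance $g^2(1-\bar a^2)\le G^2$. Moreover $g^2\le G^2/(1-\delta_k)\le\kappa G^2$, so the initial gap is at most $g^2/(2L)\le\Delta$ by \eqref{eq:range}. The instance is therefore admissible on $\mathcal A$.

\paragraph{Indistinguishability.}
For each client, reveal its participation pattern and, if the pattern is nonempty, its label $\sigma a_i$. This determines everything the algorithm sees. Given $\sigma=\pm1$, these observations are independent across clients, with a common law $P_\pm$. We bound
\[
\mathsf h^2=\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le\sum\frac{(P_+-P_-)^2}{P_++P_-}.
\]
The empty pattern contributes nothing. A feasible pattern with $j\ge1$ participations has $j\le m$. Given $q$, its probability is $\psi(q)=(bq)^j(1-bq)^t$ for some $t\le T$ determined by the pattern. Its two labels together contribute $2(\int\psi\,d\nu)^2/\int\psi\,d|\nu|$.

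Let $j\le k$. The Taylor polynomial of $(1-bq)^t$ of degree $k-j$ has error at most $\lambda^{k+1-j}/(k+1-j)!$ on $[0,1]$. After multiplication by $(bq)^j$, this polynomial has degree at most $k$ and vanishes at $0$, so its $\nu$-integral is zero. Using also $b\le1/2$, we get
\[
\Big|\int\psi\,d\nu\Big|\le\frac{b^j\lambda^{k+1-j}}{(k+1-j)!},\qquad\int\psi\,d|\nu|\ge(b/\kappa)^je^{-2\lambda}.
\]
There are at most $T^j/j!$ such patterns, so together they contribute at most the $j$-th term of \eqref{eq:H}.

Patterns with $j\ge k+1$ exist only if $m\ge k+1$. They contribute at most twice their total probability, and this probability is at most $\binom T{k+1}b^{k+1}\le\lambda^{k+1}/(k+1)!$. This is covered by the term $j=k+1$ of \eqref{eq:H}. Hence $\mathsf h^2\le H_k$. The squared Hellinger distance is subadditive over products, so the total variation distance between $P_+^{\otimes N}$ and $P_-^{\otimes N}$ is at most $\sqrt{NH_k}$.

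\paragraph{The error.}
Let $X=\clip_{g\delta}(L\hat x)$. On $\mathcal A$ we have $|F'(\hat x)|=|g\bar a-\sigma L\hat x|\ge g\delta-\sigma X$. The right side always lies in $[0,2g\delta]$, and $\E[\sigma X]\le g\delta\sqrt{NH_k}$. The worst-case error of the algorithm is therefore at least
\[
\E\big[|F'(\hat x)|\mathbf 1_{\mathcal A}\big]\ge g\delta\big(1-\sqrt{NH_k}-2\Prob(\mathcal A^c)\big).\tag*{\qed}
\]

\section{Convergence analysis of Algorithm~\ref{alg:main}}\label{app:reduction}

Define the Huber function
\[
\Psi(g)=\max_{\|u\|\le\epsilon}\big\{\langle g,u\rangle-\tfrac12\|u\|^2\big\}.
\]
The maximum is attained at $\clip_\epsilon(g)$, and $\Psi(g)\ge\epsilon\|g\|-\epsilon^2/2$.

\begin{lemma}\label{lem:huber}
For all $g$ and $\hat g$, the vector $u=\clip_\epsilon(\hat g)$ satisfies $\langle g,u\rangle-\frac12\|u\|^2\ge\Psi(g)-\frac12\|\hat g-g\|^2$.
\end{lemma}
\begin{proof}
Let $u'=\clip_\epsilon(g)$. Since $u$ maximizes a $1$-strongly concave function over the ball,
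\[
\langle\hat g,u-u'\rangle-\tfrac12\|u\|^2+\tfrac12\|u'\|^2\ge\tfrac12\|u-u'\|^2 .
\]
Add the inequality $\langle g-\hat g,u-u'\rangle\ge-\frac12\|g-\hat g\|^2-\frac12\|u-u'\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
The iterates stay in a bounded set, so all expectations below are finite. Write $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$ for the inner product and norm of $L^2(\pi)$, and let $\pi(\ell)=\sum_i\pi_i\ell_i$. For $w\in[0,\kappa]^N$ define the linear functional
\[
\Lambda_w(\ell)=\sum_{i,j}\pi_i\pi_j\big(\ell_j+w_i(\ell_i-\ell_j)\big)=\pi(\ell)+\langle w,\ell-\pi(\ell)\rangle_\pi .
\]
The weights $w_i^*=1/(N\pi_i)$ lie in $[0,\kappa]$ and satisfy $\Lambda_{w^*}(\ell)=\bar\ell$. Let $F_s(x)=\Lambda_{w^s}(f_1(x),\dots,f_N(x))$. This function is $(1+2\kappa)L$-smooth, and hence $(1/\alpha)$-smooth.

\emph{Step 1: the training gradient.}
Condition on the past at the start of a step. Put $v_i=\nabla f_i(x_t)-\nabla F(x_t)$ and $\Phi(i,j)=v_j+w_i^s(v_i-v_j)$. Then $g_t-\nabla F(x_t)$ is an average of $n$ values of $\Phi$. Under $\pi\otimes\pi$, the mean of $\Phi$ is $\nabla F_s(x_t)-\nabla F(x_t)$. Its second moment is at most $CG^2$, because $\|v\|_\pi^2\le\kappa G^2$.

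The conditional law of two consecutive draws has density at most $4$ with respect to $\pi\otimes\pi$. Its $\chi^2$-divergence from $\pi\otimes\pi$ is at most $(1+\xi)^2-1\le3\xi$. Each term therefore has conditional second moment at most $CG^2$ and, by Cauchy--Schwarz, conditional bias at most $CG\sqrt\xi$. Separating the martingale differences from the biases gives
\[
\E\|g_t-\nabla F_s(x_t)\|^2\le V:=CG^2(1/n+\xi).
\]

\emph{Step 2: descent within a stage.}
With $u=\clip_\epsilon(g_t)$, smoothness and Lemma~\ref{lem:huber} give
\[
\frac{F_s(x_t)-F_s(x_{t+1})}\alpha\ge\langle\nabla F_s(x_t),u\rangle-\tfrac12\|u\|^2\ge\Psi(\nabla F_s(x_t))-\tfrac12\|g_t-\nabla F_s(x_t)\|^2 .
\]
Average over $t$ and use that $z_s$ is uniform among $x_1,\dots,x_K$. Since $\|u_s\|\le\epsilon$, the definition of $\Psi$ then yields
\[
\E\frac{F_s(y_s)-F_s(y_{s+1})}{\alpha K}\ge\E\Psi(\nabla F_s(z_s))-\frac V2\ge\E\Big[\langle\nabla F_s(z_s),u_s\rangle-\tfrac12\|u_s\|^2\Big]-\frac V2 .
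\]
By the linearity of $\Lambda_{w^s}$ and the definition of $\ell^s$, this says that
\begin{equation}\label{eq:stage}
\E\Lambda_{w^s}(\ell^s)\ge-\tfrac12\E\|u_s\|^2-V/2 .
\end{equation}

\emph{Step 3: the regret.}
Write the first term of $\ell_i^s$ as an integral of $\nabla f_i$ along the segment from $y_{s+1}$ to $y_s$, whose length is at most $\alpha K\epsilon$. Assumption~\ref{as:het} and Minkowski's inequality give $\frac1N\sum_i(\ell_i^s-\bar\ell^s)^2\le4\epsilon^2G^2$. Thus $\|\ell^s-\bar\ell^s\|_\pi\le2\sqrt\kappa\,\epsilon G$. Conditionally on the past before $j_s$ is drawn, Definition~\ref{def:oracles} now gives
\begin{equation}\label{eq:center}
\E\|\ell^s-\ell^s_{j_s}\|_\pi^2\le C\epsilon^2G^2,\qquad|\E\ell^s_{j_s}-\pi(\ell^s)|\le C\epsilon G\sqrt\xi .
\end{equation}
Coordinatewise projection onto $[0,\kappa]$ is nonexpansive in $\|\cdot\|_\pi$. Expanding $\|w^{s+1}-w^*\|_\pi^2$ and summing over $s$ gives
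\[
\sum_s\langle w^s-w^*,\ell^s-\ell^s_{j_s}\rangle_\pi\le\frac{\kappa^2}{2\gamma}+\frac\gamma2\sum_s\|\ell^s-\ell^s_{j_s}\|_\pi^2 .
\]
Moreover,
\[
\Lambda_{w^s}(\ell^s)-\bar\ell^s=\langle w^s-w^*,\ell^s-\ell^s_{j_s}\rangle_\pi+\pi(w^s-w^*)\big(\ell^s_{j_s}-\pi(\ell^s)\big),
\]
where $|\pi(w^s-w^*)|\le\kappa$ and $w^s$ is determined before $j_s$ is drawn. With \eqref{eq:center} and the value of $\gamma$, we obtain
\begin{equation}\label{eq:regret}
\frac1M\sum_s\E\big[\Lambda_{w^s}(\ell^s)-\bar\ell^s\big]\le U:=C\epsilon G\big(M^{-1/2}+\sqrt\xi\big).
\end{equation}

\emph{Step 4: conclusion.}
The values of $F$ telescope, so $\sum_s\bar\ell^s\le\Delta/(\alpha K)-\sum_s\langle\nabla F(z_s),u_s\rangle$. Together with \eqref{eq:stage} and \eqref{eq:regret}, this gives
\[
\frac1M\sum_s\E\Big[\langle\nabla F(z_s),u_s\rangle-\tfrac12\|u_s\|^2\Big]\le\frac\Delta{\alpha KM}+\frac V2+U .
\]
By Lemma~\ref{lem:huber}, the left side is at least $\E\Psi(\nabla F(\hat x))-\mathcal E^2/2$. This in turn is at least $\epsilon\,\E\|\nabla F(\hat x)\|-\epsilon^2/2-\mathcal E^2/2$. Multiplying by two gives \eqref{eq:reduction}.
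\end{proof}

\section{Proofs of Lemma~\ref{lem:weights} and Theorem~\ref{thm:upper}}\label{app:upper}

In this section the \emph{past} consists of three things: all participation from the last gap of the warm-up onward, revealed one list entry at a time; the random choices of the algorithm; and the counts $n_{i,l}$ of the clients that participated in completed audit windows. If $m=1$ there is no warm-up, and the past contains all participation so far. The algorithm is adapted to this filtration, since it uses the counts of a client only when that client appears in an audit window.

Call a client \emph{marked} if it has participated in the last gap, in an earlier audit window, in the previous $R$ rounds, or earlier in the list of the current round. At the start of an audit window, the fresh clients are exactly the unmarked ones. Let $\pi_i=p_i/\sum_jp_j$, so that $1/\kappa\le N\pi_i\le\kappa$.

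\subsection{Intermediate lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Condition first on the participation in the last gap. The count vectors of different clients are then independent. By the Markov property, they are also independent of all later participation. Which count vectors get revealed is decided by that later participation, by the random choices of the algorithm, and by counts revealed earlier. Given the past at the start of the window, the fresh clients therefore still have independent count vectors. That of client $i$ has its original law conditioned on the event $A_i$ that $i$ is absent from the last gap. The participation of the fresh clients in the window is independent across clients and independent of their counts.

Fix a fresh client and drop the index $i$. We first work under the original law. The $R$ rounds before any round of listening window $l$ come after window $l-1$. Given the history to the end of window $l-1$, the client is thus available in such a round with probability at least $1-Rb\ge1-\beta$. The conditional mean of $n_l$ hence lies in $[(1-\beta)ph_0,\,ph_0]$. Its conditional second moment is at most $bh_0+(bh_0)^2\le2bh_0$. Also, $A_i$ has probability at least $1-\beta$ given the history to the end of the last window. It follows that
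\[
(1-\beta)^{j+1}q^j\le\E[Y_j\mid A_i]\le\frac{q^j}{1-\beta},\qquad\E[Y_j^2\mid A_i]\le\frac{2^{j+1}}{(bh_0)^j}.
\]

Let $t=(1-p)^h$, so that $(1-\beta)ph\le1-t\le ph$. The client is available at the start of the audit window, so it first participates in block $l$ with probability $t^l(1-t)$. The binomial theorem gives
\[
\E Z_d=\Big(\frac{1-t}{bh}\Big)^{d+1}\in\big[(1-\beta)^{d+1}q^{d+1},\,q^{d+1}\big],\qquad\E Z_d^2\le\frac{4^d}{(bh)^{2d+1}} .
\]
The $r$-th term of \eqref{eq:W} is $c_rY_jZ_d$ with $j+d+1=r$, $j\le m-1$ and $d\le k-m$. The product $Y_jZ_d$ has mean within $(k+1)\beta$ of $q^r$ and second moment at most $4^kN/I$. By Proposition~\ref{prop:cheb}(1), every fresh client satisfies
\[
|\E W_i-\omega_k(q_i)|\le C^k\beta,\qquad\E W_i^2\le C^kN/I .
\]

Let $S^2=\frac1N\sum_i\|v_i\|^2$. By independence, $\frac1N\sum_iW_iv_i$ has variance at most $C^kS^2/I$. The fresh clients contribute at most $C^k\beta S$ to its bias. The others have $W_i=0$ and $\omega_k(q_i)\le2$, so by Cauchy--Schwarz they contribute at most $2\sqrt\beta S$. This proves \eqref{eq:zeta}.
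\end{proof}

\begin{lemma}\label{lem:audit}
Suppose that $j$ is a $\xi$-draw and that, conditionally on the past at the start of the window, the weights $W_i$ satisfy \eqref{eq:zeta}. Then \eqref{eq:audit} is an $\mathcal E$-audit with $\mathcal E=G(\varphi_k+C\sqrt\zeta)$. This remains true if the weights are only required to satisfy \eqref{eq:zeta} on an event determined by that past, and $\hat g$ is replaced by $\nabla F(z)$ outside it.
\end{lemma}
\begin{proof}
Put $v_i=\nabla f_i(z)-\nabla f_j(z)$ and $S^2=\frac1N\sum_i\|v_i\|^2$. Let $A=\frac1N\sum_i\omega_k(q_i)v_i$ and $\bar\omega=\frac1N\sum_i\omega_k(q_i)$. Let $\hat A$ and $\hat\omega$ be the numerator and denominator in \eqref{eq:audit}. Proposition~\ref{prop:cheb}(2) gives $\|\nabla f_j(z)+A/\bar\omega-\nabla F(z)\|\le G\varphi_k$. Since $\hat\omega,\bar\omega\ge1/\kappa$ and $\|A\|\le2S$,
\[
\Big\|\frac{\hat A}{\hat\omega}-\frac A{\bar\omega}\Big\|\le\kappa\|\hat A-A\|+2\kappa^2S\Big|\frac1N\sum_iW_i-\bar\omega\Big| .
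\]
Apply \eqref{eq:zeta} to the vectors $v_i$ and to the constant $1$. The conditional root mean square error of $\hat g$ is then at most $G\varphi_k+C\sqrt\zeta S$. The same bound is trivial when $\hat g=\nabla F(z)$. Finally $\E S^2\le G^2+\E\|\nabla f_j(z)-\nabla F(z)\|^2\le(1+2\kappa)G^2$, and Minkowski's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:draw}
Let $b\le\beta\le1/(8\kappa)$. If at most $\beta N$ clients are marked, then the next list entry is a $C\beta$-draw.
\end{lemma}
\begin{proof}
Generate the lists by giving each participant an independent uniform arrival time within its round. At time $u\in[0,1)$ of a round, an available client that has not yet arrived has hazard rate $p_i/(1-p_iu)\in[p_i,p_i/(1-b)]$. The other clients have rate zero. Until the next arrival, they form a subset of the currently marked clients, so their $\pi$-mass is at most $\kappa\beta$.

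Given the time of the next arrival, its identity has a law $\pi'$ proportional to these rates. Hence $\pi_i'/\pi_i$ vanishes on a set of $\pi$-mass at most $\kappa\beta$. Elsewhere it lies between $1-b$ and $((1-b)(1-\kappa\beta))^{-1}$. Both conditions of Definition~\ref{def:oracles} follow. They are convex in $\pi'$, so they survive averaging over the arrival time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Since $\Err$ is nonincreasing, we may take $T$ to be the smallest integer satisfying \eqref{eq:T}. Note that $c\le G/\epsilon\le e^{k\theta}$. Choose large constants $C_1$, $C_2$ and $C$ in this order, where $C$ is the constant in the statement. Set
\[
M=n=\lceil C_1G^2/\epsilon^2\rceil,\qquad K=\lceil L\Delta/G^2\rceil,\qquad\beta=e^{-C_2k}.
\]
Then $C_1L\Delta/\epsilon^2\le KM=\mathcal O(L\Delta/\epsilon^2)$. For large $C$, condition \eqref{eq:conditions} implies
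\begin{equation}\label{eq:small}
N\ge e^{Ck},\qquad6b(R+1+Mkh)\le\beta,\qquad\beta N\ge N^{3/4},\qquad2M+2\le N .
\end{equation}
The last inequality shows that the query limit is respected.

Run the warm-up and then Algorithm~\ref{alg:main}. Before each draw and each audit window, \emph{abort} if more than $\beta N$ clients are marked. Output $0$ if the run aborts or is unfinished after $T$ rounds.

\paragraph{An idealized run.}
For the analysis, remove the deadline, and continue after an abort with exact draws from $\pi$ and exact audits. By Lemmas~\ref{lem:weights}, \ref{lem:audit} and~\ref{lem:draw}, this run uses $\xi$-draws and $\mathcal E$-audits with
\[
\xi=\mathcal O(\beta),\qquad\mathcal E\le G\varphi_k+Ge^{\mathcal O(k)}\big(\beta+e^{-Ck}\big)^{1/2},
\]
where the implied constants depend only on $\kappa$. For large $C_2$ and $C$ we have $\mathcal E\le(1+\eta/2)G\varphi_k$, and so $\mathcal E^2\le(1-\eta/4)\epsilon^2$. For large $C_1$ and $C_2$, the last three terms of \eqref{eq:reduction} sum to at most $\eta\epsilon^2/8$. The idealized run therefore has error at most $(1-\eta/16)\epsilon$.

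The real output agrees with the idealized one unless the run aborts or misses the deadline. In those cases its gradient norm is $\|\nabla F(0)\|\le\sqrt{2L\Delta}$. It remains to bound the probabilities of the two events.

\paragraph{Aborting.}
The number of participations in $R+1$ given rounds is dominated by a binomial variable with mean $bN(R+1)$. The audit windows occupy at most $Mkh$ rounds, each of which is designated before it starts. Their total participation is thus dominated by a binomial variable with mean $bNMkh$. By \eqref{eq:small}, both means are at most $\beta N/6$. By the Chernoff bound, each such count exceeds $\beta N/3$ with probability at most $e^{-\beta N/18}$.

The marked clients are covered by two intervals of $R+1$ rounds and by the audit windows. An abort by round $T$ therefore has probability at most $(T+2)e^{-N^{3/4}/18}$. By \eqref{eq:range} and \eqref{eq:conditions}, both $T$ and $\sqrt{2L\Delta}/\epsilon$ are at most $N^{\mathcal O(1)}e^{\sqrt N}$. Since $N\ge e^C$, aborting adds at most $\eta\epsilon/32$ to the error when $C$ is large.

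\paragraph{Missing the deadline.}
There are at most $J=3KM$ requests, each for at most $2n$ draws. While a request is pending and no abort has occurred, every round has at least $N/2$ available clients. Let $t_1=\lceil16\kappa n/B\rceil$. Compare the arrivals in $t_1$ rounds with a binomial variable of mean at least $8n$. By Chebyshev's inequality, a pending request is completed, or the run aborts, within the next $t_1$ rounds with conditional probability at least $1/2$.

By Hoeffding's inequality, the requests use more than $8Jt_1$ rounds without an abort with probability at most $e^{-J}$. Otherwise a run that does not abort takes at most
\[
(m-1)(h_0+R)+M(k-m+1)h+8Jt_1\le T
\]
rounds, by \eqref{eq:T}. Missing the deadline thus adds at most $\sqrt{2L\Delta}\,e^{-J}\le\epsilon\sqrt{2J/C_1}\,e^{-J}\le\eta\epsilon/32$ to the error. The total error is at most $\epsilon$. \qed

\section{Proofs of Theorems~\ref{thm:stair} and~\ref{thm:rounds}}\label{app:main}

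\subsection{Proof of Theorem~\ref{thm:stair}}

By \eqref{eq:range} and $L\Delta=o(G^2T)$, we have $T\to\infty$. For part (1), $\lambda=N^{-1/\mu+o(1)}$. Since $\mu$ is not an integer, the definition of $k$ gives $k\ge1$ and
\begin{equation}\label{eq:between}
2k-\min\{m,k\}<\mu<2(k+1)-\min\{m,k+1\}.
\end{equation}

For large $N$ we have $\lceil T/(R+1)\rceil\le m$. The right inequality in \eqref{eq:between} then gives $NH_k\to0$. Apply Theorem~\ref{thm:lower} and let $\delta\uparrow\delta_k$ to get $\liminf\Err(T)/G\ge\varphi_k$.

For the upper bound, fix $\eta$ and put $m'=\min\{m,k\}$. Replace $R$ by $\min\{R,T\}$, which does not change the first $T$ rounds. Either $m'=1$ or $m'-1<\rho$, so $\limsup(m'-1)R/T<1$. Apply Theorem~\ref{thm:upper} with $m'$ in place of $m$ and $h_0=h=\lfloor c'T\rfloor$, where $c'>0$ is small and independent of $N$. The first two conditions in \eqref{eq:conditions} hold for large $N$ because $\lambda\to0$. The third holds because $N\lambda^{2k-m'}\to\infty$ by \eqref{eq:between}. Since $B\ge1$, the last term of \eqref{eq:T} is $\mathcal O(L\Delta/G^2)=o(T)$, so \eqref{eq:T} holds for small $c'$. Hence $\limsup\Err(T)/G\le(1+\eta)\varphi_k$ for every $\eta$.

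For part (2), suppose first that $\lambda=N^{-o(1)}$. The preceding argument then applies with $m'=1$ and every fixed $k$, and $\varphi_k\to0$. Otherwise there is $c'>0$ such that $\lambda\le N^{-c'}$ along a subsequence. For a fixed $k>1/c'$ we have $NH_k=\mathcal O(N\lambda^{k+1})\to0$ along it. Theorem~\ref{thm:lower} then bounds $\Err(T)/G$ away from zero. \qed

\subsection{Proof of Theorem~\ref{thm:rounds}}

Write $t=N^{1-1/k}/B$ and $t'=N^{1-1/(2k-1)}/B$. The hypothesis gives $N\ge1/b\ge e^{Ck}$. Since $\varphi_{k-1}/\varphi_k\le2\cosh\theta$, we have $\epsilon\asymp G\varphi_k$. For the upper bounds we may therefore take $\epsilon=(1+\eta)G\varphi_k$.

\paragraph{Upper bounds.}
Let $C_0\ge1$ be the constant of Theorem~\ref{thm:upper}, enlarged so that $A=e^{C_0k}\ge G^2/\epsilon^2$. Take $m=k$, $h_0=\lceil e^{6C_0}t\rceil$ and $h=\lceil t/A^2\rceil$. For large $C$,
\begin{gather*}
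bh_0\le b+e^{6C_0}N^{-1/k}\le1,\qquad b(R+h)\le b(R+1)+A^{-2}\le A^{-1},\\
N(bh_0)^{k-1}bh\ge e^{6C_0(k-1)}A^{-2}\ge A .
\end{gather*}
So \eqref{eq:conditions} holds. Both $k$ and $G^2/\epsilon^2$ are $\mathcal O(L\Delta/\epsilon^2)$, and hence \eqref{eq:T} gives
\[
T^*(\epsilon)=\mathcal O\Big(k(t+R)+\frac{L\Delta}{\epsilon^2}\Big(1+\frac{G^2}{B\epsilon^2}\Big)\Big).
\]
This is the upper bound in (1). When constants may depend on $k$, we have $G^2/(B\epsilon^2)=\mathcal O(1)$, and the display gives the first term of the minimum in (2).

For the second term, take $m=1$, $h_0=1$ and $h=\lceil e^{C_0}t'\rceil$. Then $N(bh)^{2k-1}\ge A$. Also $b(R+h)\le b(R+1)+e^{C_0}N^{-1/(2k-1)}\le A^{-1}$ if $C$ is large in terms of $k$. Theorem~\ref{thm:upper} gives $T^*(\epsilon)=\mathcal O(t'+L\Delta/\epsilon^2)$.

\paragraph{Lower bounds.}
Apply Theorem~\ref{thm:lower} with $k-1$ in place of $k$ and $\delta=(1-c)\delta_{k-1}$. Since $\delta_{k-1}\le\delta_1<1$, a small $c$ ensures $\delta/\sqrt{1-\delta^2}\ge(1-\eta/2)\varphi_{k-1}$. Since $N\ge e^{Ck}$, we also have $2/(N(\delta_{k-1}-\delta)^2)\le\eta/8$. Thus $\Err(T)>\epsilon$ whenever $NH_{k-1}\le(\eta/4)^2$.

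Using $\lambda^{k-j}/(k-j)!\le e^\lambda$ and the binomial theorem in \eqref{eq:H}, we get
\[
NH_{k-1}\le2Ne^{3\lambda}\frac{((1+\kappa)\lambda)^k}{k!}.
\]
If $T\le c'kt$, then $\lambda\le c'kN^{-1/k}$, and the right side is at most $2(e^{1+3c'}(1+\kappa)c')^k$. This is small enough for a small constant $c'$. Hence $T^*(\epsilon)\ge c'kt$ for every $R$.

If $T\le R$, then $m=1$ and $NH_{k-1}\le2\kappa e^{2\lambda}N\lambda^{2k-1}$. This is small enough when $T\le c't'$. Hence $T^*(\epsilon)\ge\min\{R,c't'\}$. Since $\min\{R+t,t'\}\le t+\min\{R,t'\}$, the debiasing terms in both (1) and (2) are necessary.

For the optimization term we use the following known result. There is a universal $c_0>0$ such that, for every $Q$ and every $\epsilon\le c_0\sqrt{L\Delta}$, any randomized algorithm that makes fewer than $c_0L\Delta/\epsilon^2$ rounds of $Q$ simultaneous value and gradient queries has $\E\|\nabla F(\hat x)\|>\epsilon$ on some $L$-smooth $F$ with $F(0)-\inf F\le\Delta$, in sufficiently high dimension. The case $Q=1$ is in \cite{carmon}. The general case is the noiseless case of the construction in \cite{arjevani}, which allows simultaneous queries. Taking $f_i=F$ for all $i$ and $Q=N$ gives $T^*(\epsilon)=\Omega(L\Delta/\epsilon^2)$. If $\epsilon>c_0\sqrt{L\Delta}$, the same bound follows from $T^*(\epsilon)\ge1$. \qed

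\section{Proof of Theorem~\ref{thm:chain}}\label{app:chain}

Let $k=\lfloor\mu\rfloor$. Since $\pi$ is a distribution with $b/\kappa\le\pi_i\le b$, we have $1\le bN\le\kappa$ and $1/\kappa\le N\pi_i\le\kappa$.

\paragraph{Upper bound.}
Let $X_t$ be the client selected in round $t$, and let $\pi^t$ be its law given the full history. The resting clients have $\pi$-mass at most $Rb=o(1)$. Every round therefore supplies an $\mathcal O(Rb)$-draw.

An audit first takes one draw $j$. It then observes $k$ windows of its own, each of $h=\lfloor c'T\rfloor$ rounds and each preceded by a gap of $R$ rounds. Here $c'>0$ is a small constant. Let $n_{i,l}$ be the count of client $i$ in window $l$. Put $Y_{i,r}=\prod_{l\le r}n_{i,l}/(bh)$ and $W_i=\sum_{r=1}^kc_rY_{i,r}$, and return \eqref{eq:audit}.

Put $q_i=\pi_i/b$ and condition on the history before the first gap. We claim that, uniformly over this history, over $\pi$, and over vectors $v_i$ with $\frac1N\sum_i\|v_i\|^2\le1$,
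\begin{equation}\label{eq:claim}
\E\Big\|\frac1N\sum_i(Y_{i,r}-q_i^r)v_i\Big\|^2=o(1),\qquad0\le r\le k .
\end{equation}
The case $r=0$ is trivial. For the induction step put $V_i=Y_{i,r-1}v_i$. With $t$ ranging over window $r$,
\[
\frac1N\sum_iY_{i,r}v_i=\frac1N\sum_iY_{i,r-1}q_iv_i+\frac1{Nbh}\sum_t\Big(V_{X_t}-\sum_i\pi^t_iV_i\Big)+\frac1{Nbh}\sum_t\sum_i(\pi^t_i-\pi_i)V_i .
\]
By the induction hypothesis for the vectors $q_iv_i$, the first term is within $o(1)$ of $\frac1N\sum_iq_i^rv_i$ in $L^2$.

For the second term, $\pi^t_i\le2b$ and $bh\le1$ show that each $n_{i,l}$ has conditional second moment at most $6bh$. So $\E Y_{i,r-1}^2\le(6/(bh))^{r-1}$. The term is a sum of martingale differences, and its second moment is at most
\[
\frac{2bh\sum_i\E\|V_i\|^2}{(Nbh)^2}=\mathcal O\Big(\frac1{N(bh)^r}\Big)=o(1),
\]
because $r\le k<\mu$.

For the third term, let $D$ be its norm and put $U=\frac1N\sum_i\|V_i\|$. Since $|\pi_i^t-\pi_i|\le b$, we have $D\le U$. Condition on the history before the $r$-th gap, which determines the $V_i$. Client $i$ is resting in round $t$ with probability at most $2Rb$, and otherwise $|\pi_i^t-\pi_i|\le2Rb\,\pi_i$. The conditional mean of $D$ is therefore at most $4Rb\,U$, and so $\E D^2\le4Rb\,\E U^2$. The induction hypothesis for the scalars $\|v_i\|$ gives $\E U^2=\mathcal O(1)$. This proves \eqref{eq:claim}.

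Thus \eqref{eq:zeta} holds with $\zeta=o(1)$, and Lemma~\ref{lem:audit} gives $\mathcal E=G(\varphi_k+o(1))$. Fix $\eta$ and apply Theorem~\ref{thm:reduction} with $\epsilon=(1+\eta)G\varphi_k$, $K=\lceil L\Delta/G^2\rceil$, and large constants $M$ and $n$. The error is at most $\epsilon$ for large $N$. The run takes $2nKM+2M+Mk(h+R)$ rounds, which is at most $T$ for small $c'$ and large $N$. Hence $\limsup\Err_1(T)/G\le\varphi_k$.

\paragraph{Lower bound.}
Fix $\kappa'\in(1,\kappa)$. Draw $q_i$, $a_i$ and $\sigma$ as in Appendix~\ref{app:lower}, with $\kappa'$ in place of $\kappa$, and set $\pi_i=q_i/\sum_jq_j$. Tell the server the number $b=\sqrt{\kappa/\kappa'}\big/\big(N\int q\,d|\nu|\big)$. By the law of large numbers, all $\pi_i$ lie in $[b/\kappa,b]$ with probability $1-o(1)$.

Give client $i$ an independent Poisson clock of rate $q_i$. Go through the rings in order, and discard a ring if its client is among the last $R$ retained ones. The retained sequence has the law of the chain, and the discarding rule does not use the $q_i$. Until $T$ rings are retained, they are retained at rate at least $(N-T)/\kappa\ge N/(2\kappa)$. With probability $1-o(1)$, the first $T$ rounds are therefore determined by the clocks up to time $\lambda'=4\kappa T/N$.

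Reveal the ring times of each client in $[0,\lambda']$ and, if there are any, its label $\sigma a_i$. A pattern with $j$ rings has density $q^je^{-q\lambda'}$ on a set of volume $\lambda'^j/j!$. The Taylor remainder of $e^{-q\lambda'}$ obeys the bound used in Appendix~\ref{app:lower}, with $\lambda'$ in place of $\lambda$. The probability of more than $k$ rings is at most $\lambda'^{k+1}/(k+1)!$. The same computation thus gives $N\mathsf h^2=\mathcal O(N\lambda'^{k+1})=o(1)$, since $k+1>\mu$.

Add the two exceptional events of probability $o(1)$ to $\mathcal A^c$ and repeat the last step of Appendix~\ref{app:lower}. It shows that $\liminf\Err_1(T)/G$ is at least the value of $\varphi_k$ for $\kappa'$. Letting $\kappa'\uparrow\kappa$ completes the proof. \qed

\end{document}
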